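# BAYES PROCEDURES FOR LOCATION BASED ON TRIMMED AND THINNED SAMPLES

Claude

*Autonomous unpublished manuscript*

We study the posterior distribution of a center of symmetry given some of the order statistics. The error distribution has a symmetrized Dirichlet prior with a smooth positive base density, and the data come from a bounded symmetric density $h$. If a fixed proportion of the sample is trimmed from each end, and $h$ is continuous and positive at the trimming points, the posterior is inconsistent. This holds for every such base density and every such $h$, and we determine where the posterior goes. With a normal base density and normal data, the full sample posterior is consistent, but trimming 10% from each end moves it 0.27 standard deviations from the true value. In contrast, under an integrability condition, the posterior given $o(n)$ order statistics spread through the sample is consistent. For the Cauchy base density the order $o(n)$ is sharp. Finally, if the base density has finite Fisher information for scale, the posterior given the trimmed mean and its standard error is asymptotically normal, with correct frequentist coverage.

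*AMS subject classifications.* 62F15, 62G20, 62G30.
*Key words and phrases.* Consistency, partial information, trimmed sample, location problem, Dirichlet prior.

**1. Introduction.** Diaconis and Freedman (1986a, b) showed that Bayes estimates of location can be inconsistent when the errors have a Dirichlet or symmetrized Dirichlet prior. Their example pairs a Cauchy base density with a specially constructed sampling density. See also Doss (1984). Doksum and Lo (1990) proposed, as a remedy, to condition on the sample median or another robust estimate instead of the whole sample. The median is one order statistic and the sample is all $n$ of them. We ask what happens in between: which order statistics can such a Bayesian safely use?

Posteriors given a few statistics have been studied by Pratt (1965), Clarke and Ghosh (1995) and Yuan and Clarke (2004), among others. Lewis, MacEachern and Lee (2021) develop them as a robust method, with deliberate censoring of extreme observations as a motivating example. Luciano, Robert and Ryder (2024) compute posteriors given sample quantiles. That work is mainly parametric. On the nonparametric side, consistency given the full sample can be obtained from priors on densities [Ghosal, Ghosh and Ramamoorthi (1999); Chae, Kim and Kleijn (2019)], and particular bivariate censoring schemes are known to make Dirichlet posteriors inconsistent [Ghosh, Hjort, Messan and Ramamoorthi (2006)]. We know of no earlier asymptotic theory for a Dirichlet location posterior given a growing part of the order statistics.

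We find that, under the symmetrized prior, the most natural robust choice fails. Given the trimmed sample, the limiting log likelihood has a strict local *minimum* at the true center. No special example is needed. Subject to the regularity conditions below, this happens for every base density, every symmetric sampling density and every trimming proportion, even if the prior is centered at the true error distribution. Thus discarding observations can create inconsistency as well as remove it.

Section 2 gives the model and treats the median, where a result of Doksum and Lo needs a correction. Section 3 contains the theorem on trimming. Section 4 gives two kinds of partial information that lead to consistent procedures. Section 5 contains three lemmas and the proofs of the theorems.

**2. The model and the posterior given the median.** Let $\alpha$ be the measure with density $Ma(x)$, where $M>0$ and $a$ is a probability density. We use the model of Dalal (1979):

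$$
\begin{aligned}
&\theta \text{ has density } \pi,\ G \text{ has the Dirichlet distribution } \mathbf D(\alpha), \text{ and they are independent.}\\
&F(B)=\tfrac12\{G(B)+G(-B)\} \text{ for Borel sets } B.\\
&\text{Given } (\theta,G),\ X_i=\theta+\varepsilon_i, \text{ where } \varepsilon_1,\dots,\varepsilon_n \text{ are i.i.d. } F.
\end{aligned}\tag{2.1}
$$

Posteriors, denoted by $\Pi$, are computed from (2.1). The data are actually i.i.d. from a distribution $H$. We assume throughout:

(i) $\pi$ is bounded, continuous and positive.

(ii) $a$ is symmetric, positive and continuously differentiable, and it tends to zero at infinity.

(iii) $H$ has a bounded density $h$ which is symmetric about the true center. Without loss of generality this center is $0$.

The marginal law of the sample under (2.1) has a component with a positive density on $R^n$. Hence the posterior given any statistic is uniquely defined a.s. $[H]$.

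PROPOSITION 2.1. *Let $T_n$ be the sample median, with $n$ odd, and suppose that $H$ has a unique median. The following hold a.s. $[H]$.*

(a) *If $F$ is replaced by $G$ in* (2.1), *then $\Pi(\cdot\mid T_n)$ converges weakly to the law proportional to $\pi(\theta)Q(d\theta)$, where $Q(t)=P\{G(-\infty,t]>\frac12\}$. This law has no atoms.*

(b) *Under* (2.1), *the posterior of $(\log n)(\theta-T_n)$ given $T_n$ converges weakly to the double exponential law with density $\frac12Ma(0)e^{-Ma(0)|u|}$.*

PROOF. Let $Q_n$ be the marginal law of the median of the errors. As in Section 4 of Doksum and Lo (1990), the posterior of $s=T_n-\theta$ is proportional to $\pi(T_n-s)Q_n(ds)$. Since $T_n\to0$ a.s. $[H]$, it suffices to find the limit of $Q_n$.

In (a), the law of large numbers given $G$ shows that $Q_n\Rightarrow Q$. Here $Q$ is the law of the median of $G$ [see Hjort and Petrone (2007)], which is continuous and symmetric.

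In (b), fix $u>0$ and put $t=u/\log n$. The variable $B=G[-t,t]$ is beta$(\kappa,M-\kappa)$, with $\kappa\sim2Ma(0)u/\log n$. Given $B$, the number of errors exceeding $t$ is binomial$(n,(1-B)/2)$. The probability that this number exceeds $n/2$ is at most $\frac12$. It tends to $\frac12$ uniformly for $B\le n^{-1/2}/\log n$, and to $0$ uniformly for $B\ge n^{-1/2}\log n$. Moreover $P(B\le x)\sim x^\kappa$ as $\kappa,x\to0$, and $x^\kappa\to e^{-Ma(0)u}$ at both cutoffs. Hence $Q_n(t,\infty)\to\frac12e^{-Ma(0)u}$, and $Q_n$ is symmetric. □

REMARK 2.1. Theorem 3.1 of Doksum and Lo (1990) asserts consistency in the setting of (a), and so it cannot hold as stated. Its proof first conditions on the absence of ties. That event has probability one under $H$, but it is not determined by $T_n$. The proof therefore describes the posterior given $T_n$ *and* the absence of ties. Their results for nonrandom $F$ are not affected. In this paper we condition only on the statistics displayed, and we use the symmetrized prior, for which (b) shows that the median does give consistency.

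**3. Inconsistent Bayes procedures when the sample is trimmed.** Fix $0<p<\frac12$, and let $m=\lfloor pn\rfloor$ and $k=n-2m$. The *trimmed sample* is

$$Z=(Z_1,\dots,Z_k)=(X_{(m+1)},\dots,X_{(n-m)}).$$

Let $b$ satisfy $H(b)=1-p$, and define

$$\lambda(w)=(p+w)\log(p+w)-w\log w-p\log p,\qquad w(\theta)=H(\min\{2|\theta|-b,\ b\}),$$

$$\Psi(\theta)=\int_{-b}^{b}\log a(x-\theta)\,h(x)\,dx+\lambda(w(\theta)).\tag{3.1}$$

The function $\Psi$ is even and continuous, and it tends to $-\infty$ at infinity.

THEOREM 3.1. *Assume* (i)–(iii), *and suppose that $h$ is continuous and positive at $b$.*

(a) *Almost surely $[H]$, for every interval $B$ with nonempty interior,*

$$n^{-1}\log\Pi(\theta\in B\mid Z)\to\sup_B\Psi-\max_R\Psi .$$

*In particular, the posterior concentrates near the maximizers of $\Psi$.*

(b) *As $\theta\to0$,*

$$\Psi(\theta)=\Psi(0)+(2\log2)\,h(b)\,|\theta|+o(|\theta|).$$

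*Consequently the posterior is inconsistent: there is an $\eta>0$ such that $\Pi(|\theta|\le\eta\mid Z)\to0$ exponentially fast a.s. $[H]$.*

(c) *Suppose also that $h$ is continuous and positive on a neighborhood of $[-b,b]$, and that $\Psi$ is maximized only at $\pm\gamma$, where $0<\gamma<b$. Then for all small $\eta>0$ and for each choice of sign, the $H$ probability that $\Pi(|\theta\pm\gamma|<\eta\mid Z)>1-\eta$ tends to $\frac12$.*

The proof is in Section 5, but the mechanism is easy to describe. A retained observation $Z_j$ reveals an atom of the sampling distribution, and hence a second atom at its mirror image $2\theta-Z_j$. If the mirror image lies within the retained range, then no other observation can have fallen on it. If it lies outside, trimmed observations may have fallen on it unseen, and for small $|\theta|$ this roughly doubles the likelihood. The number of mirror images outside the range grows like $2nh(b)|\theta|$. The loss in log likelihood due to the base density is only $o(n|\theta|)$.

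EXAMPLE. Let $a=h=\phi$, the standard normal density, with distribution function $\Phi$. The posterior given the full sample is consistent. Indeed, by Lemma 5.1 it is proportional to $\pi(\theta)e^{-n(\theta-\bar X)^2/2}\nu(d\theta)$. Here $\nu$ is Lebesgue measure plus atoms of total mass $O(n^2\exp(\max_iX_i^2/2))$, which a.s. grows at most polynomially.

Now trim the sample. The function $\Psi$ decreases on $[b,\infty)$, and for $0<\theta<b$,

$$\Psi'(\theta)=g(2\theta-b)-(1-2p)\theta,\qquad g(z)=2\phi(z)\log\{1+p/\Phi(z)\}.$$

At a critical point, $\Psi''$ has the sign of $(z+b)g'(z)/g(z)-1$, where $z=2\theta-b$. This is negative for $z\ge0$. For $z<0$, put $x=p/\Phi(z)$ and $t=|z|(z+b)$. The inequalities $\phi(z)/\Phi(z)\ge|z|$ and $(1+x)\log(1+x)\le x+x^2/2$ give $g'/g\le|z|x/2$ and $x\le e^{-t}$. Hence $(z+b)g'/g\le te^{-t}/2<1$.

Thus every critical point in $(0,b)$ is a strict local maximum, and $\Psi$ has a unique positive maximizer $\gamma\le b$. To two decimals:

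| $p$ | 0.05 | 0.10 | 0.25 | 0.30 |
|---|---|---|---|---|
| $\gamma$ | 0.16 | 0.27 | 0.50 | 0.52 |

In the first three cases part (c) applies. In the last, $\gamma=b$, so that the posterior places the center of symmetry at the edge of the retained data.

REMARK 3.1. The function $\Psi$ involves neither $\pi$ nor $M$. No fixed amount of prior confidence in the base density removes the inconsistency, even when that density is the true one.

**4. Consistent Bayes procedures based on other partial information.**

4.1. *Thinned samples.* We now let $Z=(X_{(r_1)},\dots,X_{(r_k)})$, where $k$ and the ranks $r_1<\dots<r_k$ are nonrandom and depend on $n$. With $r_0=0$ and $r_{k+1}=n+1$, call the ranks *spread* if $\max_j(r_{j+1}-r_j)=o(n)$. Equally spaced quantiles are spread as soon as $k\to\infty$.

THEOREM 4.1. *Assume* (i)–(iii).

(a) *Suppose that the ranks are spread, that $k=o(n)$, and that*

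$$\int\sup_{|t|\le1}|\log a(x-t)|\,h(x)\,dx<\infty.\tag{4.1}$$

*Then for every $\eta>0$, $\Pi(|\theta|\ge\eta\mid Z)\to0$ exponentially fast a.s. $[H]$.*

(b) *Suppose that $a$ is the Cauchy density and that $\limsup k/n>0$. Then there is a symmetric, smooth, compactly supported $h$ such that $\Pi(|\theta|\le1\mid Z)\to0$ along a subsequence a.s. $[H]$.*

For the Cauchy base density, (4.1) only asks that $\log(1+|x|)$ be $H$ integrable. So under the symmetrized prior of Diaconis and Freedman, the posterior given $k$ spread order statistics is consistent at every $H$ satisfying (iii) and (4.1) if and only if $k=o(n)$.

4.2. *The trimmed mean and its standard error.* Return to the notation of Section 3, and let $T_n=k^{-1}\sum_jZ_j$. The Winsorized sample is obtained by replacing the $m$ smallest observations by $Z_1$ and the $m$ largest by $Z_k$. Let $S_n$ be $n/k$ times its standard deviation, computed with divisor $n$.

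THEOREM 4.2. *Assume* (i)–(iii). *Suppose that $h$ is continuous and positive at $b$, and that*

$$\int\{1+xa'(x)/a(x)\}^2a(x)\,dx<\infty.\tag{4.2}$$

*Then*

$$\sup_x\left|\Pi\left(\frac{\sqrt n(\theta-T_n)}{S_n}\le x\,\Big|\,T_n,S_n\right)-\Phi(x)\right|\to0\quad a.s.\ [H].$$

REMARK 4.1. Under these conditions $\sqrt nT_n/S_n$ is asymptotically standard normal under $H$ [Stigler (1973)]. Hence the interval $T_n\pm zS_n/\sqrt n$ of Tukey and McLaughlin (1963) has the same limiting posterior probability and coverage probability. Theorem 2.3 of Doksum and Lo (1990) gives a Bayesian interpretation to such intervals by putting the unknown $H$ into the model. Here one prior serves for all these $H$, and it may be the Cauchy based prior for which the full sample posterior can fail.

REMARK 4.2. The pair $(T_n,S_n)$ is a function of the trimmed sample, which is a function of the full sample. In the normal example, the three corresponding posteriors are consistent, inconsistent and consistent, in that order.

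**5. Proofs of the main results.** We write $(x)_i=x(x+1)\cdots(x+i-1)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

Under (2.1) the signs of the errors are fair coin tosses, independent of the absolute errors. The absolute errors are a sample from $G^+\sim\mathbf D(\alpha^+)$, where $\alpha^+$ has density $2Ma$ on $(0,\infty)$. Given the first $i$ of them, $G^+$ is Dirichlet with parameter $\alpha^++\sum_{l\le i}\delta_{|\varepsilon_l|}$ [Ferguson (1973)].

Fix ranks $r_1<\dots<r_k$. Let $\mathcal U$ be the set of $z_1<\dots<z_k$ whose midpoints $\theta_{ij}=(z_i+z_j)/2$, $i\le j$, are all distinct. Then $Z\in\mathcal U$ a.s. $[H]$. Given $\theta$ and $X_1=z_1,\dots,X_k=z_k$, generate $X_{k+1},\dots,X_n$ from (2.1). Let $\mathcal E$ be the event that $X_{(r_j)}=z_j$ for all $j$, and let $N_j$ be the number of observations equal to $z_j$. Define

$$W(\theta)=E\Big[1_{\mathcal E}\prod_{j}N_j^{-1}\Big],\qquad L(\theta)=\prod_ja(z_j-\theta),\qquad \nu(d\theta)=d\theta+\sum_{i<j}\frac{\delta_{\theta_{ij}}(d\theta)}{4Ma(z_j-\theta_{ij})}.$$

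The first lemma reweights the full sample posterior of Dalal (1979) and Diaconis and Freedman (1986b), which is the case $k=n$.

LEMMA 5.1. *For $z\in\mathcal U$, $\Pi(d\theta\mid Z=z)\propto\pi(\theta)L(\theta)W(\theta)\,\nu(d\theta)$.*

PROOF. When $Z\in\mathcal U$, there are $\prod_jN_j$ ways to choose indices $i_1,\dots,i_k$ with $X_{i_j}=Z_j$ for all $j$. By exchangeability, for $f\ge0$,

$$E[f(\theta,Z)1_{\mathcal U}(Z)]=\frac{n!}{(n-k)!}\,E[(f\,1_{\mathcal U}W)(\theta,X_1,\dots,X_k)].$$

It remains to find the law of $(\theta,X_1,\dots,X_k)$ on $\mathcal U$. There, either all absolute errors are distinct, or exactly one pair satisfies $\varepsilon_j=-\varepsilon_i$. The first case contributes $\{M^k/(M)_k\}\pi(\theta)L(\theta)\,d\theta\,dz$. In the second case, one factor $Ma(z_j-\theta)$ is replaced by $\frac12$. The change of variable from $\theta$ to $z_j=2\theta-z_i$ contributes another $\frac12$. This gives the atom of $\nu$ at $\theta_{ij}$. □

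LEMMA 5.2. *For the trimmed sample with $k\ge2$, let $J(\theta)$ be the number of $j$ with $2\theta-z_j\notin[z_1,z_k]$. There are numbers $c_n>0$, free of $\theta$ and $z$, and a constant $C$ depending only on $M$, such that for $\theta\notin\{z_1,\dots,z_k\}$,*

$$n^{-C}\le\frac{W(\theta)}{c_n\binom{2m+J(\theta)}{m}}\le n^{C}.$$

PROOF. Write $\doteq$ for equality up to a factor between $n^{-C}$ and $n^C$. If $i\le n$, then changing $q\ge1$ by a bounded amount, to another value at least $1$, changes $(q)_i$ only by such a factor.

The event $\mathcal E$ says that $m$ of the $2m$ further observations are at most $z_1$ and the other $m$ are at least $z_k$. On $\mathcal E$ we have $N_1,N_k\le m+1$, and $N_j=1$ otherwise. Hence $W\doteq P(\mathcal E)$.

By reflection, assume that $\theta\ge(z_1+z_k)/2$. Put $y=\theta-z_1$ and $y'=|z_k-\theta|\le y$. Let $S=G^+[y',\infty)$ if $\theta<z_k$, and let $S=G^+(y',\infty)$ if $\theta>z_k$. Put $R=G^+[y,\infty)/S$. The parameter of $G^+$ is now $\alpha^++\sum_j\delta_{|z_j-\theta|}$. So $R$ and $S$ are independent, beta$(q_1,q_2-q_1)$ and beta$(q_2,q_3-q_2)$ respectively, where

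$$1\le q_1\le M+2,\qquad q_2\ge q_1,\qquad |q_2-J(\theta)|\le M+2,\qquad q_3=M+k.$$

(If $q_1=q_2$, then $R=1$.) Given $G^+$, a further observation is at most $z_1$ with probability $RS/2$. It is at least $z_k$ with probability $S/2$ if $\theta<z_k$, and $1-S/2$ if $\theta>z_k$.

In the first case,

$$P(\mathcal E)=\binom{2m}{m}4^{-m}E(R^m)E(S^{2m}).\tag{5.1}$$

In the second case, $E(S^{2m})$ is replaced by $E\{S^m(2-S)^m\}$, which lies between $E(S^{2m})$ and $1$. But then $q_3-q_2\le M+1$, so $E(S^{2m})=(q_2)_{2m}/(q_3)_{2m}\doteq1$. Thus (5.1) holds with $\doteq$ in both cases. Finally,

$$E(R^m)E(S^{2m})=\frac{(q_1)_m}{(q_2)_m}\,\frac{(q_2)_{2m}}{(q_3)_{2m}}=\frac{(q_1)_m(q_2+m)_m}{(M+k)_{2m}}\doteq\frac{(m!)^2}{(M+k)_{2m}}\binom{2m+J(\theta)}{m}.\qquad\square$$

PROOF OF THEOREM 3.1. Let $H_n$ be the empirical distribution function, and put

$$\Psi_n(\theta)=\frac1n\log L(\theta)+\frac1n\log\binom{2m+J(\theta)}{m}.$$

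By Lemmas 5.1 and 5.2,

$$\Pi(d\theta\mid Z)\propto\pi(\theta)\exp\{n\Psi_n(\theta)+O(\log n)\}\,\nu(d\theta),\tag{5.2}$$

with the remainder uniform in $\theta$. Almost surely $Z_1\to-b$ and $Z_k\to b$. The atoms of $\nu$ therefore stay in a bounded set and have total mass $O(n^2)$.

For $\theta\ge(Z_1+Z_k)/2$,

$$m+J(\theta)=\min\{nH_n((2\theta-Z_k)-),\ n-m\},\tag{5.3}$$

and the reflected formula holds for the other $\theta$. By the Glivenko–Cantelli theorem, $(m+J(\theta))/n\to w(\theta)$ uniformly a.s. By Stirling's formula, the second term of $\Psi_n$ is $\lambda((m+J(\theta))/n)+O(n^{-1}\log n)$. The first term converges to the integral in (3.1), uniformly on compact sets. Thus $\Psi_n\to\Psi$ uniformly on compact sets a.s. Since $a$ vanishes at infinity, $\limsup_n\sup_{|\theta|>A}\Psi_n(\theta)\to-\infty$ as $A\to\infty$.

Now integrate the right side of (5.2) over $B$. For an upper bound, use $\sup_B\Psi_n\to\sup_B\Psi$ and $\int\pi\,d\nu=O(n^2)$. For a lower bound, use Lebesgue measure on a subinterval where $\Psi$ is near $\sup_B\Psi$. The integral is $\exp\{n\sup_B\Psi+o(n)\}$. Dividing by the same integral for $B=R$ proves (a).

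The integral in (3.1) is an even differentiable function of $\theta$, so it changes by $o(|\theta|)$ near $0$. Also $w(\theta)=p+2h(b)|\theta|+o(|\theta|)$, and $\lambda'(w)=\log(1+p/w)$ equals $\log2$ at $w=p$. This gives the expansion in (b). It follows that $\Psi(0)<\max\Psi$, and (a) gives the rest of (b).

For (c), let $B$ be a small closed interval centered at $\gamma$ and contained in $(0,b)$. For large $n$, $J$ is nondecreasing on $B$, and $n^{-1}\log L$ is Lipschitz there uniformly in $n$. Near maximizers of $\Psi_n$ on $B$ tend to $\gamma$. Hence $n\Psi_n$ is within $O(1)$ of its supremum over $B$ on a subinterval of length $1/n$. The same holds for $-B$, so (5.2) gives

$$\log\frac{\Pi(B\mid Z)}{\Pi(-B\mid Z)}=n\Big(\sup_B\Psi_n-\sup_{-B}\Psi_n\Big)+O(\log n).\tag{5.4}$$

Let $\bar x=\max\{-b,\min(x,b)\}$, and define

$$g_\theta(x)=\log a(\bar x-\theta)+\lambda'(w(\theta))\Big[1\{x\le2\theta-b\}+\frac{h(2\theta-b)}{h(b)}1\{x\le b\}\Big].$$

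We claim that, uniformly on $B$,

$$\Psi_n(\theta)=\Psi(\theta)+\int g_\theta\,d(H_n-H)+o_P(n^{-1/2}).\tag{5.5}$$

For the first term of $\Psi_n$, put $f=\log a(\cdot-\theta)$. The sums $\sum_if(\bar X_i)$ and $\sum_jf(Z_j)+mf(-b)+mf(b)$ differ only through the observations between $Z_1$ and $-b$ or between $Z_k$ and $b$. There are $O_P(\sqrt n)$ of these, and each contributes $O_P(n^{-1/2})$. For the second term, use (5.3), the asymptotic equicontinuity of $\sqrt n(H_n-H)$, and the quantile expansion $Z_k-b=-(H_n-H)(b)/h(b)+o_P(n^{-1/2})$ [van der Vaart (1998), Chapters 19 and 21]. This proves (5.5).

The $g_\theta$ are uniformly bounded and have uniformly bounded variation, so they form a Donsker class. They are also continuous in $\theta$ in $L^2(H)$. Since near maximizers of $\Psi_n$ tend to $\gamma$,

$$\sup_B\Psi_n=\Psi(\gamma)+\int g_\gamma\,d(H_n-H)+o_P(n^{-1/2}).$$

By reflection, the same holds on $-B$ with $g_\gamma(-x)$ in place of $g_\gamma(x)$. Therefore (5.4), divided by $\sqrt n$, is asymptotically normal with mean zero and variance $\operatorname{Var}_H\{g_\gamma(X)-g_\gamma(-X)\}$. This variance is positive, because $g_\gamma(x)-g_\gamma(-x)$ has a jump at $b$, where $h$ is positive. So (5.4) diverges in probability, with each sign having limiting probability $\frac12$. By (a), $\Pi(B\cup-B\mid Z)\to1$, and (c) follows. □

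We return to general ranks. Let $z$ be the reported order statistics of distinct numbers $x_1,\dots,x_n$, and let $\theta$ differ from every $(x_i+x_l)/2$, $i\le l$. Let $y_1<\dots<y_k$ be the ordered distances $|z_j-\theta|$. Assign each unreported $x_i$ to the smallest $y_l$ exceeding $|x_i-\theta|$, or to $y_k$ if there is none. Let $u_l$ and $v_l$ count the observations assigned to $y_l$ that lie above and below $\theta$, and put

$$D=\prod_{l=1}^k\binom{u_l+v_l}{u_l}2^{-(u_l+v_l)}.$$

LEMMA 5.3. *With this notation,*

$$W(\theta)\ge D\Big(\frac kn\Big)^k\binom{n+\lceil M\rceil}{k+\lceil M\rceil}^{-1}.$$

PROOF. Move each unreported observation to its assigned distance from $\theta$, keeping it on the same side. This is the action of a nondecreasing map that fixes every $z_j$, so the reported order statistics do not change. Hence $\mathcal E$ occurs if, for every $l$, $u_l$ of the further observations equal $\theta+y_l$ and $v_l$ equal $\theta-y_l$. The probability of this is

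$$\frac{(n-k)!}{\prod_lu_l!\,v_l!}\cdot\frac{2^{-(n-k)}\prod_l(u_l+v_l)!}{(M+k)_{n-k}}=\frac{(n-k)!}{(M+k)_{n-k}}\,D\ \ge\ \binom{n+\lceil M\rceil}{k+\lceil M\rceil}^{-1}D.$$

Also $\sum_jN_j\le n$, so $\prod_jN_j\le(n/k)^k$. □

PROOF OF THEOREM 4.1. For (a), we first bound $\int\pi LW\,d\nu$ from below. Since $h$ is bounded, the Borel–Cantelli lemma shows that a.s., for large $n$, all midpoints $(X_i+X_l)/2$, $i\le l$, exceed $n^{-4}$ in absolute value. Then $D$ is the same for all $|\theta|<n^{-4}$ as for $\theta=0$.

List the signs of the $X_i$ in order of increasing $|X_i|$. Under $H$ this list is uniform on $\{-1,1\}^n$, and it determines the ranks. Define its *type* to consist of the positions of the reported observations in the list, their signs, and $(u_1,\dots,u_k)$. There are at most $2^k\binom nk^2$ types. A type determines $D$ and is shared by at most $2^{n-k}D$ lists. Therefore

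$$P(D\le\epsilon)\le\binom nk^2\epsilon .$$

Take $\epsilon=n^{-2}\binom nk^{-2}$. Since $k=o(n)$, the Borel–Cantelli lemma and Lemma 5.3 give $W(\theta)\ge e^{-o(n)}$ on $|\theta|<n^{-4}$ a.s.

Let $f(x)=\sup_{|t|\le1}|\log a(x-t)|$. For every $A$,

$$\sum_jf(Z_j)\le kA+\sum_if(X_i)1\{f(X_i)>A\}.$$

By (4.1) and the strong law, $\sum_jf(Z_j)=o(n)$ a.s. Hence $\int\pi LW\,d\nu\ge e^{-o(n)}$ a.s.

Next we bound $W(\theta)$ from above for $\theta\ge\eta$. Choose $x$ with $4\delta=H(x+\eta)-H(x)>0$, so that $H(x+\eta)+H(-x)=1+4\delta$. Let $z$ and $z'$ be the largest reported values not exceeding $x+\eta$ and $-x$, and let $r$ and $r'$ be their ranks. Because the ranks are spread, a.s. for large $n$ these values exist and $r+r'-2k\ge(1+2\delta)n$. On $\mathcal E$, the further observations therefore satisfy

$$\sum_{i>k}\big(1\{X_i\le z\}+1\{X_i\le z'\}\big)\ge(1+2\delta)n.$$

Given $F$, the summands are i.i.d. with values in $[0,2]$. Their mean is at most $1$, since $F$ is symmetric and $z+z'<2\theta$. Hoeffding's inequality gives $W(\theta)\le e^{-2\delta^2n}$. The case $\theta\le-\eta$ is symmetric. Finally, $\int\pi L\,d\nu\le Cn^2\max(1,\sup a)^k=e^{o(n)}$. This proves (a).

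For (b), note that $D\ge2^{-n}$ and $(k/n)^k\ge e^{-n/e}$. Lemma 5.3 then gives $c6^{-n}\le W(\theta)$ for almost every $\theta$, while $W\le1$ always. Choose $\rho>0$ and a subsequence along which $k\ge\rho n$. Let $h$ be symmetric, smooth and supported by $A\le|x|\le A+1$, where $A\ge2$.

One of the two intervals forming this set contains at least half of the $Z_j$. For $\theta$ in that interval, $L(\theta)\ge(c_1/A)^k$. For $|\theta|\le1$, $L(\theta)\le(c_2/A^2)^k$. Here $c_1$ and $c_2$ are absolute constants. The atoms of $\nu$ have total mass $O(n^2)$, so

$$\Pi(|\theta|\le1\mid Z)\le Cn^26^n\{c_2/(c_1A)\}^k.$$

This tends to zero along the subsequence if $(c_1A/c_2)^\rho>6$. □

PROOF OF THEOREM 4.2. Compute $T_n$ and $S_n$ from the errors, and on $\{S_n>0\}$ put $U=\log S_n$ and $V=\sqrt nT_n/S_n$. We show that under (2.1) the conditional law of $V$ given $U=u$ tends to $\Phi$, uniformly for $u$ in compact sets. With a right Haar prior on a scale parameter, the pivot would be independent of $U$ [compare Hora and Buehler (1966)]. Our model has no scale parameter, so we smooth by rescaling the atoms of $F$.

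Call the signs of the errors, together with the partition formed by their equal absolute values, the *pattern*. Let $K$ be the number of blocks, so that $EK=O(\log n)$. Given the pattern, the $K$ distinct absolute values $Y_1,\dots,Y_K$ are i.i.d. with density $2a$ on $(0,\infty)$ [Korwar and Hollander (1973)].

*Step 1: Smoothness.* Given the pattern, $S_n$ is positively homogeneous in $Y$. Write $Y=e^u\omega$ with $S_n(\omega)=1$. Then $dY=e^{Ku}du\,\mu(d\omega)$ for some measure $\mu$, and $V$ does not depend on $u$. So the density of $U$ on the event $\{S_n>0,V\in A\}$ is

$$f_A(u)=E\int1_A(V)\prod_{l\le K}2e^ua(e^u\omega_l)\,\mu(d\omega),$$

where the expectation is over patterns. The logarithmic derivative of the product with respect to $u$ is $\Lambda=\sum_{l\le K}\{1+Y_la'(Y_l)/a(Y_l)\}$. By (4.2) the summands have mean zero and finite variance, so $E\Lambda^2=O(\log n)$. Hence, for $u<u'$,

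$$|f_A(u')-f_A(u)|\le E[|\Lambda|;\ u<U\le u']\le C\{P(u<U\le u')\log n\}^{1/2}.$$

Since $f_A$ is integrable, it follows first that $f_A\le C\sqrt{\log n}$, and then that

$$|f_A(u')-f_A(u)|\le C(\log n)|u'-u|^{1/2},\tag{5.6}$$

uniformly in $A$. The map $A\mapsto f_A(u)/f_R(u)$ is a version of the conditional law of $V$ given $U=u$.

*Step 2: A lower bound for $f_R$.* Consider the event that the block containing the first error has at least $n-m$ members, with at least $m+1$ of each sign. The relative size of this block converges to a beta$(1,M)$ variable, so the event has probability bounded away from zero.

On this event the Winsorizing points are $\pm Y_1$, so $c\le S_n/Y_1\le C$. With the other $Y_l$ fixed, $S_n$ is a Lipschitz function of $Y_1$ with constant $n/k$. Thus, if $I\subset[s_1,s_2]\subset(0,\infty)$ is an interval, the set of $Y_1\in[s_1/C,s_2/c]$ with $S_n\in I$ has measure at least $(k/n)|I|$. Since $a$ is positive, $P(S_n\in I)\ge c'|I|$, where $c'$ depends on $s_1$ and $s_2$. So, for large $n$, $f_R$ is bounded below on each compact set by a positive constant.

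*Step 3: Normal approximation.* Let $e_1\le\dots\le e_n$ be the ordered absolute errors. Take $y\le y'$, and put $t=\alpha^+(0,y]$ and $t'=\alpha^+(0,y']$. The probability that $i$ specified absolute errors are at most $y$ and the rest exceed $y'$ is $(t)_i(M-t')_{n-i}/(M)_n$. Therefore

$$P(e_i<e_{i+1})=\binom ni\int_0^M\frac{(M-t)_{n-i}}{(M)_n}\,\frac{d(t)_i}{dt}\,dt.$$

Uniformly for $0<t\le M$ and $1\le i\le n$, we have $(t)_i\le Ct\,i!\,i^{t-1}$, and hence $d(t)_i/dt\le C\,i!\,i^{t-1}\log n$. Also $(M)_n\ge c\,n!\,n^{M-1}$. So $P(e_i<e_{i+1})=O(n^{-1}\log n)$ when $i/n$ stays away from $0$ and $1$. With $d=\lceil n^{2/3}\rceil$, it follows that $e_{k-d}=e_{k+d}$ except with probability $O(n^{-1/3}\log n)$.

On this event, at most $2m-d$ absolute errors exceed $e_k$, and more than $2m+d$ are at least $e_k$. Apply Hoeffding's inequality to their signs. Except with probability $4e^{-d^2/(2n)}$, the two Winsorizing points are exactly $\pm e_k$. Put

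$$w_i=\min(|\varepsilon_i|,e_k),\qquad \sigma^2=\sum_iw_i^2,\qquad \xi=\sigma^{-1}\sum_iw_i\operatorname{sign}\varepsilon_i,\qquad U_0=\log(\sqrt n\,\sigma/k).$$

When the Winsorizing points are $\pm e_k$, we have $kT_n=\sigma\xi$, and so

$$U=U_0+\tfrac12\log(1-\xi^2/n),\qquad V=\xi(1-\xi^2/n)^{-1/2}.$$

Given the absolute errors, $U_0$ is fixed and $\xi$ is a normalized sum of independent signs, with $\max_iw_i/\sigma\le(2m)^{-1/2}$. By the Berry–Esseen theorem, its conditional distribution function is within $O(n^{-1/2})$ of $\Phi$. Moreover $P(|\xi|>n^{1/4})\le2e^{-\sqrt n/2}$.

Thus, outside an event of probability $O(n^{-1/4})$, we have $|U-U_0|\le n^{-1/2}$ and $|V-\xi|\le n^{-1/4}$. Since $f_R\le C\sqrt{\log n}$, it follows that, uniformly in $v$ and in intervals $I$,

$$P(V\le v,\ U\in I)=\Phi(v)P(U\in I)+O(n^{-1/4}).$$

Take $I=[u,u+n^{-1/8}]$, divide by its length, and use (5.6). This gives

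$$f_{(-\infty,v]}(u)=\Phi(v)f_R(u)+O(n^{-1/16}\log n).$$

By Step 2, the conditional law $Q_{n,u}$ of $V$ given $U=u$ converges to $\Phi$, uniformly for $u$ in compact sets.

*Step 4: The posterior.* The statistic $S_n$ is the same for the data as for the errors, and the trimmed mean of the data is $T_n=\theta+S_nV/\sqrt n$. Since $\theta$ is independent of the errors, the posterior of $V=-\sqrt n(\theta-T_n)/S_n$ given $(T_n,S_n)$ is proportional to

$$\pi(T_n-S_nv/\sqrt n)\,Q_{n,\log S_n}(dv).$$

Almost surely $[H]$, $T_n\to0$ and $S_n^2\to(1-2p)^{-2}\int\min(x^2,b^2)h(x)\,dx>0$. As $\pi$ is bounded, continuous and positive, this posterior converges weakly to $\Phi$. The limit is continuous, so the distribution functions converge uniformly. □
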